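\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm, booktabs}
    \def\PP{\mathbb P}
    \def\EE{\mathbb E}
    \def\ZZ{\mathbf Z}
    \def\RR{\mathbf R}
    \def\geq{\geqslant}
    \def\leq{\leqslant}
    \DeclareMathOperator{\dist}{dist}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}
\usepackage[colorlinks, allcolors=blue]{hyperref}

\begin{document}

\title{Berninoulli: \\ Sampling Nonuniform Distributions Exactly \\
    from a Nonlattice Die with Vanishing Total Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    An exact sampler usually consumes more entropy than it delivers.  For a
    batch of $t$ independent samples of a distribution $D$, Knuth and Yao
    bound the expected excess by $2$ bits when the source is a fair coin.
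    Han and Hoshi bound it by a constant when the source is a known loaded
    die.  Recent recycling algorithms save memory, but their bounds on the
    excess grow with $t$.

    We show that the constant can be removed.  Let $D$ be nonuniform.  If the
    die is \emph{nonlattice}, as is every rational coin but the fair one,
    the least excess for the \emph{whole batch} tends to zero.  If the die is
    lattice, we determine the least excess up to $o(1)$.  For almost every
    die with $a$ faces and $D$ with $n$ outcomes, it is
    $t^{-(\min(a,n)-1)/2+o(1)}$.  When the die is nonlattice, all
    probabilities are rational, and $t \geq \mathrm{poly}(1/\varepsilon)$ is
    known in advance, a total cost of $tH(D) + \varepsilon$ is attained with
    $O(\log t) + \mathrm{poly}(1/\varepsilon)$ bits of memory.
\end{abstract}

\section{Introduction}

    Producing $t$ independent samples of a finite distribution $D$ consumes
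    at least $tH(D)$ of entropy.  Knuth and Yao \cite{KY76} found the best
    exact sampler that runs on a fair coin, and it consumes less than $tH(D)
    + 2$ bits.  Shao and Wang \cite{SW25} ask whether this ``$+2$'' is what
    exactness costs or whether Shannon's bound is the real limit.  Their
    MichelangeRoll, like the recyclers of \cite{DS26a, DHS26}, makes the loss
    \emph{per sample} small with little memory.  They leave biased sources
    for future work.

    Batching and recycling spread the constant over many samples, but it is
    still paid.  The upper bounds for biased sources \cite{Roc91, Abr96,
    HH97} have an additive constant as well, and there the optimal cost is not
    known in general.  So we ask: \emph{Does the constant have to be paid even
    once?}

    For most sources and targets it does not.  With a fair coin, every leaf
    of a decision tree weighs a power of $1/2$, so an outcome has to be
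    assembled from several leaves.  A biased coin offers leaves of nearly
    every small weight.  Our construction, \emph{Berninoulli}, gives most
    outcomes a single leaf of almost the right weight and then pays the small
    shortfalls exactly.

    Let the source be a known die $P = (p_1, \dotsc, p_a)$, where $a \geq 2$
    and all $p_i > 0$.  It is the only randomness available, and each roll
    costs $H(P)$.  The \emph{toll} of a finite distribution $Q$ is
    \[
        \tau(Q) \coloneqq \inf \bigl\{ H(P) \cdot \EE[\text{number of rolls}]
        - H(Q) \bigr\},
    \]
    the infimum being over exact samplers of $Q$.  Let $G$ be the closure, in
    $(0, \infty)$, of the multiplicative group generated by the $p_i$.
    Either $G = e^{h\ZZ}$ for some $h > 0$ and $P$ is \emph{lattice}, or $G =
    (0, \infty)$ and $P$ is \emph{nonlattice}.  Put
    \begin{align*}
        \varphi(q) & \coloneqq \inf \bigl\{ H(g_1/q, g_2/q, \dotsc) :
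            g_i \in G,\ g_1 + g_2 + \dotsb = q \bigr\}, \\
        \omega(Q) & \coloneqq \sup\nolimits_y
            \PP_{X \sim Q} \{ y \leq -\ln Q(X) \leq y + 1 \},
    \end{align*}
    where the sum of the $g_i$ may be finite or infinite.  So $\varphi(q)$ is
    the least entropy of breaking $q$ into pieces from $G$, and it is zero
    when $P$ is nonlattice.  The number $\omega(Q)$ is small when the masses
    of $Q$ are spread over many scales.

    \begin{theorem} [main]                                   \label{thm:main}
        For every source $P$, uniformly over finite distributions $Q$,
        \[
            \tau(Q) = \sum_x Q(x) \, \varphi(Q(x)) + o(1)
            \qquad \text{as } \omega(Q) \to 0.
        \]
        For a nonuniform $D$, we have $\tau(D^t) \to 0$ if and only if every
        mass of $D$ lies in $G$; this is always so when $P$ is nonlattice.
        If $P$ is rational and nonlattice, then $\tau(Q) = O(\omega(Q)^c)$
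        for some $c = c(P) > 0$.
    \end{theorem}

    For a fair coin the sum is Knuth and Yao's toll, so the theorem extends
    their formula, asymptotically, to every die.  As an example, long batches
    of Bernoulli$(1/100)$ have a toll that tends to zero with a $(1/3, 2/3)$
    coin and does not with a fair coin.  Some hypothesis on the target is
    needed, because uniform targets keep a positive toll
    (Proposition~\ref{pro:uniform}).

    We also find the speed at which the toll typically vanishes.

    \begin{theorem} [exponent]                               \label{thm:rate}
        Let $a, n \geq 2$.  For Lebesgue-almost every pair of a source $P$
        with $a$ faces and a target $D$ with $n$ outcomes,
        \[ \tau(D^t) = t^{-(\min(a, n) - 1)/2 + o(1)}. \]
    \end{theorem}

    For a typical coin and target, batching therefore loses $t^{-3/2+o(1)}$
    per sample in place of $2/t$.  Moreover, a vanishing toll does not
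    require storing the batch.  Table~\ref{tab:recent} compares the next
    theorem with earlier bounds.

    \begin{theorem} [memory]                               \label{thm:memory}
        Let $P$ be rational and nonlattice, and let $D = (q_1, \dotsc, q_n)$
        be rational and nonuniform.  There are a constant $C$ and an
        algorithm that, given a small $\varepsilon > 0$ and $t \geq
        \varepsilon^{-C}$, writes an exact $D^t$-sample to a write-only
        output.  It consumes at most $tH(D) + \varepsilon$ of entropy in
        expectation, $O(\log t + \varepsilon^{-C})$ bits of memory in the
        worst case, and $O(t \log^C t + \varepsilon^{-C})$ bit operations in
        expectation.

        If, in addition, the multiplicative groups generated by the $p_i$ and
        by the ratios $q_j/q_1$ meet only in $1$, then every algorithm with
        this output and this entropy cost needs $\varepsilon^{-\Omega(1)}$
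        bits of memory.
    \end{theorem}

    Section~\ref{sec:background} recalls earlier samplers and the obstacles
    they meet.  Section~\ref{sec:tools} prepares a packing lemma and a
    renewal estimate.  Sections \ref{sec:proof}, \ref{sec:rate},
    and~\ref{sec:memory} prove the three theorems in order.

\begin{table}
    \centering
    \caption{
        Upper bounds for $t$ exact samples, with source and target fixed and
        rational.  Losses are \emph{totals}.  The last row requires a
        nonuniform $D$ and a $t \geq \varepsilon^{-C}$ known in advance; the
        other rows do not.
    }                                                      \label{tab:recent}
    \bigskip
    \begin{tabular}{cccc}
        \toprule
        Reference & Source & Entropy loss & Space \\
        \midrule
        Knuth--Yao \cite{KY76} & fair & $2$ bits & $O(t)$ expected \\
        Han--Hoshi \cite{HH97} & any & $O(1)$ & $O(t)$ expected \\
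        MichelangeRoll \cite{SW25} & fair & $\varepsilon t + o(t)$
            & $O(\log(1/\varepsilon) / \varepsilon)$ \\
        Draper--Saad \cite{DS26a} & fair
            & $\varepsilon t + O(\log(1/\varepsilon))$
            & $O(\log(1/\varepsilon))$ \\
        Draper--Harris--Saad \cite{DHS26} & fair & $O(\log t)$
            & $O(\log t)$ persistent \\
        \midrule
        Berninoulli & nonlattice & $\varepsilon$
            & $O(\log t + \varepsilon^{-C})$ \\
        \bottomrule
    \end{tabular}
\end{table}

\section{Knuth--Yao and Loaded Dice}                   \label{sec:background}

    Entropies are in nats below, and all listed masses are positive.  The
    constants $c, C > 0$ may change from line to line.  They may depend on
    $P$, on $D$, and on fixed exponents, but not on $Q$, $t$, or $\delta$.

    A word $w$ over the faces has \emph{mass} $P(w)$ and \emph{level} $L(w)
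    \coloneqq -\ln P(w)$.  Its \emph{type} is its vector of letter counts.
    The same terms apply to outcomes of the target.  We write $\alpha_i
    \coloneqq -\ln p_i$ and $\beta_j \coloneqq -\ln q_j$, and $Y \coloneqq
    -\ln Q(X)$ is the level of the output $X$.

\subsection{Knuth--Yao}

    A sampler is a prefix-free set of words, the leaves, of total mass one,
    each labeled by an outcome.  Let $W$ be the leaf reached.  Wald's
    identity gives $H(P) \EE|W| = \EE L(W) = H(W)$.  The loss of an exact
    sampler is therefore
    \begin{equation}
        H(P) \EE|W| - H(Q) = H(W \mid X) = \EE[L(W) - Y],
        \qquad \text{and always } L(W) \geq Y.                   \label{loss}
    \end{equation}

    \begin{proposition}                                     \label{pro:lower}
        $\tau(Q) \geq \sum_x Q(x) \varphi(Q(x))$.
    \end{proposition}

    \begin{proof}
        The leaves labeled $x$ have masses in $G$ that sum to $Q(x)$.  So
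        $H(W \mid X = x) \geq \varphi(Q(x))$.
    \end{proof}

    For a fair coin this is an equality, since any list of powers of $1/2$
    with sum one is the list of leaf masses of some tree.  For a loaded die
    most lists cannot be realized, and the outcomes compete for leaves.  Pae
    and Loui \cite{PL05} and Kozen \cite{Koz14} study how intricate the
    optimum then becomes.

\subsection{Variants for biased sources}

    Roche \cite{Roc91} and Abrahams \cite{Abr96} gave early samplers for
    biased coins.  We use the picture of Han and Hoshi \cite{HH97}.  Divide
    $[0, 1)$ recursively in the proportions $P$, so that each word $w$ gets a
    half-open interval of length $P(w)$, its \emph{cylinder}.  The rolls then
    spell out a uniform point $V \in [0, 1)$.  Their constant loss comes from
    the following fact.

    \begin{proposition}                                  \label{pro:interval}
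        Let $V$ be uniform on a half-open interval $I \subseteq [0, 1)$.  The
        largest cylinder that contains $V$ and lies in $I$ has entropy at
        most $C$.
    \end{proposition}

    \begin{proof}
        Assume $I \neq [0, 1)$.  The parent of that cylinder has length at
        most $|I|/p_{\min}$ and has an endpoint of $I$ in its interior.  For
        each endpoint, the cylinders with these two properties are nested;
        number them $0, 1, \dotsc$ from the largest.  The parent has number
        $i$ with probability at most $2p_{\max}^i/p_{\min}$, so its number
        has bounded entropy.  Naming the endpoint and the last letter adds at
        most $\ln(2a)$.
    \end{proof}

\subsection{Uniform targets keep a toll}

    The levels $0 = L_0 < L_1 < \dotsb$ of the successive prefixes of the
    rolls form a random walk.  Its step law $\mu$ gives mass $p_i$ to
    $\alpha_i$ and has mean $H(P)$.  Let $U \coloneqq \sum_{k \geq 0}
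    \mu^{*k}$ be its renewal measure.  The renewal theorem
    \cite[Chapter~XI]{Fel71} says that, as $y \to \infty$,
    \begin{equation}
        U[y, y + \delta] \to \frac{\delta}{H(P)} \quad \text{(nonlattice)},
        \qquad
        U\{y\} \to \frac{h}{H(P)} \quad \text{(lattice, $y \in h\ZZ$)}.
                                                              \label{renewal}
    \end{equation}
    The walk visits $[y, y + \delta]$ with probability at most $U[y, y +
    \delta]$, with equality if $\delta < \alpha_{\min}$.

    \begin{proposition}                                   \label{pro:uniform}
        If $P$ is nonlattice and $Q_N$ is uniform on $N$ outcomes, then
        $\liminf_N \tau(Q_N) \geq H(P)/2$.
    \end{proposition}

    \begin{proof}
        By \eqref{loss}, $\tau(Q_N) \geq \int_0^{H(P)} (1 - U[\ln N, \ln N +
        \delta])^+ \, d\delta$.  Apply \eqref{renewal} and Fatou's lemma.
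    \end{proof}

    A uniform target gives the walk one narrow window to land in.  A long
    nonuniform batch gives it windows along a stretch of length about $\sqrt
    t$, and we will use all of them.

\subsection{Related ideas}

    The closest precedent we know is in data compression.  Khodak
    \cite{Kho72} and Bugeaud, Drmota, and Szpankowski \cite{BDS08} use
    Diophantine approximation to parse a source into words whose masses are
    nearly powers of $1/2$.  There the designer chooses both lists of words.
    Here the target is prescribed, and each of its masses must be met
    exactly.  Comparing the laws of the levels is also the basis of
    approximate simulation in Altu\u g and Wagner \cite{AW12}.  Other tools
    are credited where they appear.

\section{Packing and Renewal to Fit Leaves}                 \label{sec:tools}

\subsection{Pay the shortfalls exactly}

    Take a prefix-free set of words of two kinds.  The \emph{matched} words
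    are assigned to distinct outcomes, and the word $w_x$ of $x$ has $P(w_x)
    \leq Q(x)$.  The \emph{shortfall} $r(x)$ is $Q(x) - P(w_x)$, or $Q(x)$ if
    $x$ has no word.  The \emph{spare} words form a queue of total mass at
    least $\gamma \coloneqq \sum_x r(x)$.

    Lay the spare cylinders end to end and cut off consecutive portions of
    lengths $r(x)$.  Suppose that the portion of $x$ meets $N_x$ cylinders.
    Then $x$ owns $N_x$ intervals and possibly the cylinder of $w_x$; call
    these its \emph{pieces}.  Roll until the current cylinder lies in one
    piece, and output the owner.

    \begin{lemma}                                            \label{lem:pack}
        This sampler is exact, and $H(W \mid X) \leq C\gamma \ln(e/\gamma) +
        \sum_{x : r(x) > 0} r(x) \ln N_x$.  This also holds when $Q$ has
        countably many outcomes.
    \end{lemma}

    \begin{proof}
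        The pieces are disjoint, and those of $x$ have total length $Q(x)$.
        Almost surely $V$ is interior to a piece, so the sampler stops and is
        exact.  Whether $V$ lies in a matched cylinder has entropy at most
        $\gamma \ln(e/\gamma)$.  If it does, $X$ determines $W$.  If it does
        not and $X = x$, naming the piece costs at most $\ln N_x$, and naming
        $W$ then costs at most $C$ by Proposition~\ref{pro:interval}.
    \end{proof}

\subsection{Keep away from a lattice}

    Let $\rho(\xi) \coloneqq \sum_i p_i (1 - \cos \xi\alpha_i)$.  Call $P$
    \emph{$\kappa$-Diophantine} if $\rho(\xi) \geq c|\xi|^{-\kappa}$ for
    $|\xi| \geq 1$.  Such a $P$ is nonlattice, so $\rho$ vanishes only at
    zero.  We use Baker's theorem \cite[Theorem~3.1]{Bak75} in the following
    form.  For fixed positive rationals $z_1, \dotsc, z_s$ and integers
    $|v_i| \leq M$, the sum $\sum_i v_i \ln z_i$ is either zero or at least
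    $cM^{-C}$ in absolute value.

    \begin{lemma}                                            \label{lem:dioph}
        (A) A rational $P$ is lattice only if its masses are all powers of
        $1/m$ for one integer $m$.  A rational nonlattice $P$ is
        $\kappa$-Diophantine for some $\kappa$.
        (B) Almost every $P$ is $\kappa$-Diophantine for all $\kappa > 2/(a -
        1)$ and satisfies $\int_1^M d\xi/\rho(\xi) \leq M^{1+o(1)}$.
    \end{lemma}

    \begin{proof}
        If $P$ is rational and lattice, then $\lambda = e^{-h}$ is rational.
        The relation $\sum_i \lambda^{k_i} = 1$, with all $k_i \geq 1$,
        forces its numerator to be $1$.

        Let $\|\cdot\|$ be the distance to $\ZZ$.  For $\xi \geq 1$ write
        $\xi\alpha_1 = 2\pi m + s$ with $|s| \leq \pi$.  Then
        \begin{equation}
            \rho(\xi) \geq c \bigl( s^2 + \max_i \|m\alpha_i/\alpha_1\|^2
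            \bigr).                                               \label{rho}
        \end{equation}
        If $m = 0$, this is bounded below.  If $P$ is rational and
        nonlattice, some $\alpha_i/\alpha_1$ is irrational, and Baker's
        theorem bounds the maximum below by $cm^{-C}$.  This proves (A).

        The ratios $\alpha_2/\alpha_1, \dotsc, \alpha_a/\alpha_1$ determine
        $P$ smoothly, so a null set of ratios gives a null set of sources.
        By Borel--Cantelli, almost all ratios satisfy $\max_i
        \|m\alpha_i/\alpha_1\| \geq m^{-1/(a-1)-o(1)}$ and
        $\|m\alpha_2/\alpha_1\| \geq m^{-1-o(1)}$.  The first bound gives the
        claim on $\kappa$.  By the second, the points $m\alpha_2/\alpha_1$
        with $0 \leq m \leq CM$ are $M^{-1-o(1)}$-separated modulo $1$.  So
        \eqref{rho} bounds the integral by $C + C\sum_{1 \leq m \leq CM}
        \|m\alpha_2/\alpha_1\|^{-1} \leq M^{1+o(1)}$.
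    \end{proof}

\subsection{Hit a narrow window}

    We need \eqref{renewal} for shrinking windows.  The Fourier method for
    this is classical \cite{Sto65}; see \cite{FRV10} for the role of
    Diophantine conditions.  Write $\hat f(\xi) \coloneqq \int e^{i\xi x}
    f(x) \, dx$, and similarly for measures.  For a $\kappa$-Diophantine $P$,
    put
    \[
        \Lambda(\xi) \coloneqq \frac{H(P)}{1 - \hat\mu(\xi)} + \frac1{i\xi}.
    \]
    The poles at zero cancel, so $\Lambda$ is smooth.  As $|1 - \hat\mu| \geq
    \rho$, its derivatives satisfy
    \begin{equation}
        |\Lambda^{(m)}(\xi)| \leq C_m \, \rho(\xi)^{-m-1}
        \qquad \text{for } |\xi| \geq 1.                       \label{Lambda}
    \end{equation}
    Fix a smooth probability density $\psi$ that is positive exactly on $(0,
    1)$.  Let $\psi_\delta(x) \coloneqq \psi(x/\delta)/\delta$ and
    $u_\delta(y) \coloneqq \int \psi_\delta(z - y) \, U(dz)$.

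    \begin{lemma}                                         \label{lem:fourier}
        Let $P$ be $\kappa$-Diophantine, and let $m \geq 0$ be an integer.
        (A) For a smooth, compactly supported probability density $f$ with
        cdf $F$,
        \[
            |x|^m \, \bigl| H(P) (U * f)(x) - F(x) \bigr|
            \leq \int \bigl| (\hat f \Lambda)^{(m)}(\xi) \bigr| \, d\xi.
        \]
        (B) For $y > 0$ and $0 < \delta \leq 1$, we have $|H(P) u_\delta(y) -
        1| \leq C_m \, \delta^{-1-\kappa} (\delta^{-\kappa}/y)^m$.
    \end{lemma}

    \begin{proof}
        By \eqref{Lambda}, $\hat f\Lambda$ is the transform of a Schwartz
        function $R$.  The compactly supported function $F - \mu * F$ has
        transform $-\hat f (1 - \hat\mu)/(i\xi)$.  So $Z = F + R$ solves $Z -
        \mu * Z = H(P) f$, and so does $Z = H(P) \, U * f$.  Their difference
        $Z_0$ vanishes at $-\infty$ and satisfies $Z_0(x) = \EE Z_0(x - L_k)$
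        for all $k$, so it is zero.  Integrating by parts $m$ times in the
        inversion formula for $R$ proves (A).

        For (B), take $f(x) = \psi_\delta(-x)$, so that $U * f = u_\delta$
        and $F(y) = 1$.  For every $N$, the integrand in (A) is at most
        $C_{m,N} (1 + \delta|\xi|)^{-N} (1 + |\xi|)^{\kappa(m+1)}$.  Its
        integral is $O(\delta^{-1-\kappa(m+1)})$.
    \end{proof}

\section{Proof of the Main Theorem}                         \label{sec:proof}

    We grow a tree from the heavy words to the light ones, as Tunstall
    \cite{Tun67} does, and remove words as the outcomes call for them.  The
    target $Q$ may be countable here.  Write $\omega$ for $\omega(Q)$.  The
    setup is as follows.
    \begin{itemize}
        \item Choose $\delta \geq 0$, $K \geq 1$, and $0 < \theta \leq 1$
            such that
            \begin{equation}
                \PP\{\text{the walk visits } [y, y + \delta]\} \geq \theta
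                \qquad \text{for all } y \geq K.                \label{reach}
            \end{equation}
            If $P$ is lattice and all masses of $Q$ lie in $G$, all levels
            are in $h\ZZ$, and we require \eqref{reach} only for $y \in
            h\ZZ$.
        \item Let the \emph{frontier} consist of the empty word, and let the
            queue of spare words be empty.
    \end{itemize}
    Then make one pass for each distinct mass $q = e^{-y}$ of $Q$, from the
    largest down.
    \begin{itemize}
        \item \emph{Split.}  While a frontier word is heavier than $q$,
            replace it by its $a$ children.
        \item \emph{Match.}  While an outcome of mass $q$ is unmatched and a
            frontier word has level at most $y + \delta$, remove that word
            from the frontier and match the two.
        \item \emph{Spare.}  While the queue weighs less than the total
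            shortfall of the outcomes seen so far, move a frontier word to
            the end of the queue.
    \end{itemize}
    Finally apply Lemma~\ref{lem:pack}, cutting the portions in the order in
    which the outcomes were seen.

    For Section~\ref{sec:memory} we allow a more general start when $P$ is
    nonlattice.  The first frontier may be any finite prefix-free set, on
    which we condition the rolls; masses and levels are rescaled accordingly.
    Its words must have level at most $K$ and be at least as heavy as every
    outcome.  The next two subsections cover this start too.

\subsection{Berninoulli is exact}

    The matched mass and the shortfalls so far add up to at most one.  So the
    frontier and the queue together can cover the shortfalls, and the spare
    step always finishes.  Exactness follows from Lemma~\ref{lem:pack}.

    The queue overshoots by at most one word, and that word is no heavier
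    than some outcome.  Hence, after the pass at level $y$,
    \begin{equation}
        \PP\{Y \leq y\} \leq \text{mass removed from the frontier}
        \leq \PP\{Y \leq y\} + \omega.                        \label{removed}
    \end{equation}

\subsection{Berninoulli matches nearly everything}

    \begin{lemma}                                          \label{lem:greedy}
        The total shortfall satisfies $\gamma \leq \delta + CK\omega/\theta$,
        and $H(W \mid X) \leq C\gamma \ln(e/\gamma)$.
    \end{lemma}

    \begin{proof}
        Every word queued by the end of the pass for $q$ has mass at least
        $p_{\min} q$.  So $N_x \leq 1/p_{\min} + 2$, and Lemma~\ref{lem:pack}
        gives the second claim.

        Matched outcomes contribute at most $1 - e^{-\delta} \leq \delta$ to
        $\gamma$.  Let $K' \coloneqq K + \alpha_{\max}$.  Outcomes of level
        below $2K'$ contribute at most $(2K' + 1)\omega$.  If any other
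        outcome is unmatched, let $y \geq 2K'$ be the least level of one.  It
        suffices to bound $\PP\{Y \geq y\}$.

        Look at the frontier just before the first pass at a level $\geq y -
        K'$.  By \eqref{removed}, its mass is at least $\PP\{Y \geq y\} -
        \omega$.  Each of its words is initial or is a child of a word of
        level below $y - K'$, and so has level at most $y - K$.  By
        \eqref{reach}, at least a $\theta$-fraction of the roll sequences
        through this frontier visit $[y, y + \delta]$.

        Now look at the frontier after the match step at level $y$.  An
        outcome was left unmatched, so every frontier word has level above $y
        + \delta$, while its parent has level below $y$.  No roll sequence
        through this frontier visits $[y, y + \delta]$.  All the visiting
        sequences were therefore removed between the two moments.  By
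        \eqref{removed},
        \[
            \theta \bigl( \PP\{Y \geq y\} - \omega \bigr)
            \leq \PP\{y - K' \leq Y \leq y\} + \omega \leq (K' + 2)\omega.
            \qedhere
        \]
    \end{proof}

\subsection{Nonlattice sources lose the ``\texorpdfstring{$+2$}{+2}''}

    Fix $0 < \delta < \alpha_{\min}$.  By \eqref{renewal}, condition
    \eqref{reach} holds with $\theta = \delta/(2H(P))$ and some $K$ that does
    not depend on $Q$.  In Lemma~\ref{lem:greedy}, let $\omega \to 0$ and
    then $\delta \to 0$.  This gives $\tau(Q) \to 0$.

    If $P$ is also rational, it is $\kappa$-Diophantine by
    Lemma~\ref{lem:dioph}.  Since $\psi_\delta \leq C/\delta$,
    Lemma~\ref{lem:fourier}(B) with $m = 1$ lets us take
    \begin{equation}
        K = C\delta^{-1-2\kappa}, \qquad \theta = c\delta, \qquad
        \text{and so} \qquad
        \gamma \leq \delta + C\delta^{-2-2\kappa}\omega.         \label{poly}
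    \end{equation}
    Choosing $\delta$ of order $\omega^{1/(3+2\kappa)}$ gives $\tau(Q) =
    O(\omega^c)$.

\subsection{Lattice sources pay only for rounding}

    Let $G = e^{h\ZZ}$.  The function $\varphi$ is bounded, because breaking
    $q$ greedily removes at least an $e^{-h}$-fraction of the remainder at
    each step.  Break every $Q(x)$ into pieces from $G$ with entropy at most
    $\varphi(Q(x)) + \omega$.  The pieces form a distribution $Q'$ whose
    sample $X'$ determines $X$.

    The level of $X'$ is $Y + Z$, where $Z \geq 0$ and $\EE Z = H(X' \mid X)
    \leq C$.  By Markov's inequality, $\omega(Q') \leq C/R + (R + 2)\omega$
    for every $R > 0$.  So $\omega(Q') = O(\sqrt\omega)$.  By
    \eqref{renewal}, we can run the construction on $Q'$ with $\delta = 0$
    and constant $K$ and $\theta$.  Lemma~\ref{lem:greedy} then gives
    \[
        H(W \mid X) = H(X' \mid X) + H(W \mid X')
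        \leq \sum_x Q(x) \varphi(Q(x)) + o(1).
    \]

\subsection{Wrap up}

    Together with Proposition~\ref{pro:lower}, this proves the formula in
    Theorem~\ref{thm:main}.  If $D$ is nonuniform, the level $Y_t$ of a
    $D^t$-sample is a sum of $t$ independent copies of a nonconstant bounded
    variable.  So $\omega(D^t) = O(t^{-1/2})$ by Berry--Esseen.  If all
    masses of $D$ lie in $G$, so do those of $D^t$, and $\tau(D^t) \to 0$.
    Otherwise $P$ is lattice.  Since $\varphi(q) \geq \dist(\ln q, h\ZZ)$,
    \[
        \tau(D^t) + \tau(D^{t+1})
        \geq \EE \dist(Y_t, h\ZZ) + \EE \dist(Y_{t+1}, h\ZZ)
        \geq \EE \dist(Y_1, h\ZZ) > 0.
    \]
    This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of the Exponent Theorem}                      \label{sec:rate}

    Let $k \coloneqq \min(a, n)$ and $Q \coloneqq D^t$.  Fix a source as in
    Lemma~\ref{lem:dioph}(B).  The differences $d_j \coloneqq \beta_j -
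    \beta_1$, for $2 \leq j \leq n$, are smooth coordinates for $D$ that
    range over $\RR^{n-1}$.  It suffices to treat almost every $(d_j)$, and
    by relabeling we assume $d_2 > 0$.  A quantity is \emph{negligible},
    written $O(t^{-\infty})$, if it is $O(t^{-N})$ for every $N$.

    Call a string of length $O(t)$, or its type, \emph{typical} if every
    count is within $\sqrt t \ln t$ of its mean.  By Hoeffding's inequality,
    atypical strings have negligible probability.  We will twice use the
    following \emph{shift property} of $D^s$, where $t/2 \leq s \leq t$.
    Moving $o(\sqrt t/\ln t)$ samples from outcome $1$ to outcome $2$
    multiplies the probability of a typical type $v$ by $1 + o(1)$.  Indeed,
    one move multiplies it by $v_1q_2/((v_2 + 1)q_1) = 1 + O(\ln t/\sqrt t)$.
    Each move raises the level by $d_2$.

    For the upper bound we will stop the walk so that its level has the law
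    of $Y$, up to an error of $2\delta$.  Fix a small $\nu > 0$ and set
    \[ \delta \coloneqq t^{-(k-1)/2 + 2n\nu}. \]
    Let $S$ and $S'$ have density $\psi_\delta$, independently of each other
    and of everything else.  Let $f$ be the density of $Y + S'$.  Choose
    $\kappa$ so close to $2/(a - 1)$ that $\delta^{-\kappa} \leq t^{1-c}$.
    By Lemma~\ref{lem:fourier}(B),
    \begin{equation}
        H(P) u_\delta(x) = 1 + O(t^{-\infty})
        \qquad \text{uniformly for } x \geq t\beta_{\min}.     \label{supply}
    \end{equation}

\subsection{The target does not overdraw the walk}

    Stopping the walk with density $f$ removes the density $U * f$ from its
    present and future visits.  The next lemma says that this is no more than
    \eqref{supply} provides.

    \begin{lemma}                                          \label{lem:demand}
        For almost every $D$, we have $\sup_x H(P) (U * f)(x) \leq 1 +
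        O(t^{-\infty})$.
    \end{lemma}

    \begin{proof}
        \emph{Step one: source and target have no common resonance.}  Put
        $\Delta \coloneqq t^{-1/2+2\nu}$ and $M \coloneqq t^\nu/\delta$.  For
        $s = 1, 2$, let
        \[
            \Omega_s \coloneqq \{ \xi : 1 \leq |\xi| \leq sM,\
            \dist(\xi d_j, 2\pi\ZZ) \leq s\Delta \text{ for all } j \},
            \qquad
            I_t \coloneqq \int_{\Omega_2} \frac{d\xi}{\rho(\xi)}.
        \]
        Draw $(d_j)$ uniformly from a unit cube.  A given $\xi$ lies in
        $\Omega_2$ with probability $O(\Delta^{n-1})$.  By
        Lemma~\ref{lem:dioph}(B), the mean of $I_t$ is at most $\Delta^{n-1}
        M^{1+o(1)} \leq t^{-\nu+o(1)}$.  Using $\Delta$ at $T$ and $M$ at
        $2T$ bounds the mean of $\max_{T \leq t \leq 2T} I_t$ by
        $T^{-\nu+o(1)}$ in the same way.  These bounds are summable over
        powers of two.  So $I_t \to 0$ for almost every $D$; fix such a $D$.

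        For large $t$ it follows that $\rho \geq \Delta$ on $\Omega_1$.
        Indeed, suppose $\xi \in \Omega_1$ has $\rho(\xi) < \Delta$.  An
        interval of length $c\Delta$ next to $\xi$ lies in $\Omega_2$, and
        $\rho = O(\Delta)$ there because $\rho$ is Lipschitz.  This would
        bound $I_t$ below by a positive constant.

        \emph{Step two: a short batch.}  Write $Y = Y' + Y''$, where $Y'$ is
        the level of the first $t' \coloneqq \lceil t^{1-2\nu} \rceil$
        samples.  Let $f_0$ and $F_0$ be the density and cdf of $Y' - \EE Y'
        + S'$.  Then $\hat f_0(\xi) = \chi(\xi)^{t'} \hat\psi(\delta\xi)$,
        where $\chi$ is the characteristic function of one centered sample
        level.  By the moment bounds for independent sums, the $i$th
        derivative of $\chi^{t'}$ is $O(t^{i(1/2-\nu)})$.  For fixed $m$,
        split $\int |(\hat f_0\Lambda)^{(m)}|$ into four parts.
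        \begin{itemize}
            \item The part $|\xi| \leq 1$ is $O(t^{m(1/2-\nu)})$.
            \item On $\Omega_1$, step one and \eqref{Lambda} give
                $|\Lambda^{(i)}| \leq C_i \Delta^{-i}/\rho$.  This part is
                $O(I_t \, t^{m(1/2-\nu)})$.
            \item On the rest of $1 \leq |\xi| \leq M$, we have $|\chi| \leq
                1 - c\Delta^2$.  As $\Delta^2 t' \geq t^{2\nu}$, the function
                $\chi^{t'}$ and its first $m$ derivatives are negligible.
                All other factors are polynomially bounded, so this part is
                negligible.
            \item On $|\xi| > M$, we have $\delta|\xi| > t^\nu$.  The rapid
                decay of $\hat\psi$ and its derivatives makes this part
                negligible.
        \end{itemize}
        Let $A \coloneqq H(P) \, U * f_0$.  Lemma~\ref{lem:fourier}(A) now
        gives $|x|^m |A(x) - F_0(x)| \leq C_m t^{m(1/2-\nu)}$ for every $m
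        \geq 0$.  Put $\ell \coloneqq t^{(1-\nu)/2}$; by Hoeffding's
        inequality, $F_0(-\ell)$ is negligible.  So $A$ is at most a constant
        $C_0$ everywhere, is negligible below $-\ell$, and is at most $1 +
        O(t^{-\infty})$ above $\ell$.

        \emph{Step three: the other samples.}  With $z \coloneqq x - \EE Y'$,
        \[
            H(P) (U * f)(x) = \EE A(z - Y'') \leq \PP\{Y'' < z - \ell\}
            + C_0 \PP\{|Y'' - z| \leq \ell\} + O(t^{-\infty}).
        \]
        Translate $[z - \ell, z + \ell]$ by $i \lceil 3\ell/d_2 \rceil d_2$
        for $i = 1, \dotsc, \lceil 2C_0 \rceil$.  The translates are disjoint
        and lie to the right of $z - \ell$.  By the shift property, $Y''$
        falls in each of them with probability at least $\frac12 \PP\{|Y'' -
        z| \leq \ell\} - O(t^{-\infty})$.  So the middle term is at most
        $\PP\{Y'' \geq z - \ell\} + O(t^{-\infty})$, which proves the lemma.
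    \end{proof}

\subsection{The upper bound}

    We first describe a stopping rule that uses extra randomness.  It is the
    filling scheme of Rost \cite{Ros71}, applied to the shifted walk $L_i -
    S$, whose visits have density $u_\delta$.

    Let $\zeta \coloneqq \delta/t$, $f_1 \coloneqq (1 - \zeta) f$, and $g
    \coloneqq u_\delta - U * f_1$.  For large $t$ we have $g \geq 0$.  Below
    $t\beta_{\min}$ this holds because $U * f_1$ vanishes; elsewhere it
    follows from \eqref{supply} and Lemma~\ref{lem:demand}.  Moreover,
    \[ g(x) + f_1(x) = \psi_\delta(-x) + (\mu * g)(x). \]
    On arriving at $x$, stop with probability $f_1(x)/(g(x) + f_1(x))$, where
    $0/0 \coloneqq 0$.  Every step is at least $\alpha_{\min}$, so we may
    apply induction over intervals of that length.  The display then shows
    that the walk arrives with density $g + f_1$, continues with density $g$,
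    and stops with density $f_1$.

    After stopping at $x$, draw a label $y$ from the law of $Y$ given $Y + S'
    = x$.  The label is $y$ with probability $(1 - \zeta) \PP\{Y = y\}$, and
    the word read then has level in $[y, y + 2\delta]$.

    We follow this rule only with probability $e^{-2\delta}$.  Otherwise we
    stop after $m_0 \coloneqq \lfloor t\beta_{\min}/\alpha_{\max} \rfloor$
    rolls, with the label ``reserve''.  A word of length $m_0$ is at least as
    heavy as every outcome.  All stops occur at lengths between $m_0$ and
    some $m_1 = O(t)$, and the probability of never stopping is at most
    $\zeta$.

    Next we remove the extra randomness.  Let $\pi(v, y)$ be the probability
    of stopping at type $v$ with label $y$, the reserve included.  Let $p^v$
    be the mass of one word of type $v$.  We claim that some prefix-free set
    has exactly $\lfloor \pi(v, y)/p^v \rfloor$ words of type $v$ and label
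    $y$.  To see this, let $R(v)$ and $T(v)$ be the probabilities of arriving
    and of stopping at $v$, divided by $p^v$.  Then $R(v) = \sum_{i : v_i >
    0} (R(v - e_i) - T(v - e_i))$.  If words are chosen in order of length,
    the number of available words of type $v$ obeys the same recursion, with
    $T$ replaced by the number chosen, which is no larger.  By induction, at
    least $R(v) \geq T(v)$ words are available.  This proves the claim.  The
    rounding loses mass at most $t^{O(1)} p_{\max}^{m_0}$, which is
    negligible.

    The number of words labeled by a level $y$ is at most $e^{-2\delta}
    \PP\{Y = y\} \cdot e^{y+2\delta}$.  This is the number of outcomes of
    level $y$, so we can match these words to distinct such outcomes.  Then
    $\gamma \leq 2\delta + \zeta + O(t^{-\infty})$.  Queue the reserve words
    first.  After them, queue the words of length $m_1$ that have no chosen
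    prefix; these weigh $O(\zeta)$ in total.  A portion that lies within the
    reserve has $N_x \leq 2$.  The other portions have total length $O(\zeta)
    + q_{\max}^t$ and satisfy $\ln N_x = O(t)$.  By Lemma~\ref{lem:pack},
    \[
        \tau(D^t) = O(\delta \ln(1/\delta) + \zeta t)
        = O(t^{-(k-1)/2 + 2n\nu} \ln t).
    \]
    Letting $\nu \to 0$ along a sequence proves the upper bound.

\subsection{The lower bound}

    Fix a small $\nu > 0$, and now set $\delta \coloneqq t^{-(k-1)/2-\nu}$.
    By \eqref{loss}, it suffices to show that $\PP\{L(W) \leq Y + \delta\}
    \leq 1/2 + o(1)$, uniformly over exact samplers.

    \emph{If $n < a$, there are too few windows.}  Here $\delta^{-\kappa}
    \leq t^{1-c}$ for a suitable $\kappa$.  Lemma~\ref{lem:fourier}(B) gives
    $U[y, y + \delta] \leq C\delta \, u_{3\delta}(y - \delta) = O(\delta)$
    for $y \geq t\beta_{\min}$.  The target has $O((\sqrt t \ln t)^{n-1})$
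    typical types.  A union bound over their levels shows that the
    probability in question is $o(1)$.

    \emph{If $a \leq n$, too many windows are empty.}  A fixed bounded
    interval contains $\langle \alpha, v \rangle$ for only $O(M^{a-1})$
    vectors $v \in \ZZ^a$ with $|v| \leq M$.  By Borel--Cantelli, almost
    every $d_2$ therefore satisfies
    \begin{equation}
        |d_2 - \langle \alpha, v \rangle| \geq c (1 + |v|)^{-(a-1)-\nu}
        \qquad \text{for all } v \in \ZZ^a.                       \label{gap}
    \end{equation}
    Call a target type of level $y$ \emph{reachable} if some typical source
    word has level in $[y, y + \delta]$.  Suppose that two types differ by
    one move from outcome $1$ to outcome $2$ and are both reachable.  The two
    source words are typical and their levels differ by $O(1)$.  So their
    lengths, and hence their types, differ by $O(\sqrt t \ln t)$.  The
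    difference $v$ of their types has $|d_2 - \langle \alpha, v \rangle| \leq
    \delta$, which contradicts \eqref{gap} for large $t$.

    The set of reachable types is thus disjoint from its shift.  By the shift
    property, it has probability at most $1/2 + o(1)$.  If $L(W) \leq Y +
    \delta$, then either the type of $X$ is reachable or the rolls have an
    atypical prefix of length $O(t)$.  The latter has negligible probability.
    This completes the proof of Theorem~\ref{thm:rate}.

\section{Proof of the Memory Theorem}                      \label{sec:memory}

    Let $b \leq t$ be large; it will be a power of $1/\varepsilon$.  The
    first $t - b$ samples come from a rounded interval algorithm, which holds
    on to a constant amount of entropy but discards almost none.  The last
    $b$ samples come from Section~\ref{sec:proof}, which spends what was
    held.  Rounding by itself gives inexact samples, as in \cite{UL03}.  Like
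    \cite{SW25, DS26a}, we stay exact by treating the rounded-off part as a
    separate rare event.

    For rare events we use a \emph{slow method}.  It makes fair bits by von
    Neumann's trick \cite{vN51} and then uniform integers by rejection.  It
    draws a uniform integer below an $s$-bit bound with $O(s)$ memory and
    $O(s)$ expected rolls.

    Start with $J = [0, 1)$.  For $r = t, t - 1, \dotsc, b + 1$, the number
    of samples still to be written, do the following round.
    \begin{itemize}
        \item Cut $J$ into $J_1, \dotsc, J_n$ in the proportions $D$.  The
            \emph{cells} are the maximal cylinders of length at most
            $r^{-3}|J|$.  Let $J_j'$ be the union of the cells inside $J_j$.
        \item Roll until the current cylinder lies in some $J_j'$ or is a
            cell with a cut in its interior.
        \item In the second case, declare an \emph{accident}.  Output $j$
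            with probability proportional to the cell's overlap with $J_j$,
            then output $r - 1$ independent $D$-samples, all by the slow
            method.  Halt.
        \item In the first case, output $j$ and replace $J$ by $J_j'$.  Let
            $B$ be the smallest cylinder that contains $J$.  If $|B| > r^A
            |J|$, declare an accident, finish by the slow method, and halt.
            Here $A$ is a large constant.
    \end{itemize}
    If there was no accident, run Section~\ref{sec:proof} with $Q = D^b$.
    The first frontier is the set of maximal cylinders in $J$.

\subsection{The output is exact}

    Each round multiplies $|J|$ by a factor in $[q_{\min}/2, q_{\max}]$.
    Since $b$ is large, $r^{-3}|J|$ decreases, so $J$ is always a union of
    cells.  Condition on the outputs so far and on having had no accident.
    By induction, $J$ is determined, $V$ is uniform on $J$, and the current
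    cylinder is the maximal cylinder of $J$ that contains $V$.  The next
    output is then $j$ with probability $|J_j|/|J| = q_j$.  Whether or not an
    accident occurs in this round, backward induction shows that the later
    outputs are independent $D$-samples.

\subsection{The total loss is small}

    In round $r$, the first kind of accident has probability at most
    $nr^{-3}$.  For the second kind, note that the interior of $J$ contains
    an endpoint of a child of $B$.  Let $J^*$ be the first of the successive
    intervals with $|J^*| \leq |B|$.  Then $|J^*| \geq q_{\min}|B|/2$.  If
    $|B| > r^A|J|$, then $J^*$ occurred $R \geq cA \ln r - 1$ rounds earlier.

    Fix $R$ and condition on the interval $J^*$ of that earlier round.  Only
    $O(1)$ cylinders with length in $[|J^*|, 2|J^*|/q_{\min}]$ meet it, so
    there are $O(1)$ candidate endpoints.  Each stays interior to $J$ for $R$
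    rounds with probability at most $q_{\max}^R$.  Summing over $R$ gives
    $O(r^{-3})$ when $A$ is large enough.

    Let $E$ record the round and the kind of the accident, if there is one.
    Then $H(E) = O(\sum_{r > b} r^{-3} \ln r) = O(1/b)$.  Condition on an
    accident in round $r$ and on the outputs before it.  The word read up to
    that point is one of at most $n$ cells, or is distributed as in
    Proposition~\ref{pro:interval}; either way its entropy is $O(1)$.  The
    later rolls number $O(r)$ in expectation and so have entropy $O(r)$.
    Accidents thus contribute $O(\sum_{r > b} r^{-2}) = O(1/b)$ to $H(W \mid
    X, E)$.

    Without an accident, the words of the first frontier have rescaled mass
    at least $p_{\min}(b + 1)^{-3}$.  Take $\delta$ of order
    $b^{-1/(6+4\kappa)}$, with $1 - e^{-\delta}$ the reciprocal of an
    integer, and take $K$ as in \eqref{poly}.  For large $b$ this frontier
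    meets the conditions of Section~\ref{sec:proof}.  As $\omega(D^b) =
    O(b^{-1/2})$, Lemma~\ref{lem:greedy} bounds the remaining contribution by
    $O(b^{-c})$.  Altogether, $H(W \mid X) \leq H(E) + H(W \mid X, E) =
    O(b^{-c})$.  This is below $\varepsilon$ for some $b =
    \varepsilon^{-O(1)}$.

\subsection{The space and time complexity}

    Between rounds, store everything relative to $B$ and forget the word of
    $B$.  The cells have length at least $cr^{-A-3}|B|$.  So the endpoints of
    $J$ and the current cylinder are given by words of length $O(\log r)$.  A
    round then involves only rationals of $O(\log t)$ bits, and it takes
    $O(\log t)$ memory and $\log^{O(1)} t$ operations.

    The last stage starts from a description of $O(\log b)$ bits.  Group
    source words by their initial word and their type, and group outcomes by
    type.  There are $b^{O(1)}$ groups, and their sizes have $O(b)$ bits.
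    Number the members of each group consecutively, and let the split, match,
    and spare steps act on whole ranges of numbers.  The sampler keeps the
    group sizes and the number of its own word, and it rolls whenever that
    word is split.  The queue and the list of shortfalls consist of
    $b^{O(1)}$ runs of equal lengths, so owners of pieces are found by
    arithmetic on $O(b)$-bit rationals.  Enumerative decoding \cite{Cov73}
    turns the number of an outcome into $b$ samples.  All this takes
    $b^{O(1)}$ space and time.

    Only the rolling inside a spare cylinder is unbounded.  Cut it off after
    $Cb$ rolls.  There are at most $n^b$ cuts between portions, so for large
    $C$ the cutoff is reached with probability at most $e^{-b}$.  Relative to
    the current cylinder, the cuts have a common denominator of $O(b)$ bits.
    The slow method then finishes exactly, adding $O(be^{-b})$ to the
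    expected cost.  This proves the first half of Theorem~\ref{thm:memory}.

\subsection{Polynomial memory is necessary}

    First, there is a $c_0 \in (0, 1)$ with $U\{y\} \leq 1 - c_0$ for all $y
    > 0$.  For large $y$ this follows from \eqref{renewal}.  Only finitely
    many smaller levels occur.  None of them is visited surely, since it
    would then be a common multiple of the $\alpha_i$.

    Consider an exact algorithm with $M \geq 1$ bits of memory.  What it
    writes after its last roll is determined by its memory.  So it writes $s$
    or more samples after its last roll with probability at most $2^M
    q_{\max}^s$, which is at most $1/2$ for some $s = O(M)$.  With
    probability at least $1/2$, it therefore asks for a roll when fewer than
    $s$ samples remain.  Condition on the word $w^*$ read before the first
    such request.

    Call a leaf \emph{tight} if its level exceeds that of its outcome by at
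    most $\delta$, where $\delta \leq 1/2$.  Suppose that tight leaves have
    conditional probability above $1 - c_0/2$.  An outcome has at most one
    tight leaf, so at most $n^s$ of them extend $w^*$.  One of these has
    conditional mass at least $n^{-s}/2$, and their levels differ by $O(s)$.
    Hence they all extend $w^*$ by $O(s)$ letters.

    Take two of them, $w$ and $w'$, whose outcomes have levels $y$ and $y'$.
    The number $L(w) - L(w') - (y - y')$ is at most $\delta$ in absolute
    value.  It is an integer combination of the $\alpha_i$ and the $\beta_j -
    \beta_1$ with coefficients $O(s)$.  For $\delta = cs^{-C}$, Baker's
    theorem forces it to be zero.  The hypothesis on the two groups then
    gives $L(w) = L(w')$.  So all these leaves share one level, and their
    conditional probability is at most $1 - c_0$, a contradiction.

    By \eqref{loss}, the loss is at least $\delta c_0/4 \geq cM^{-C}$.  This
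    completes the proof of Theorem~\ref{thm:memory}.

\section{Conclusion}

    For long batches of a nonuniform distribution, the additive constant of
    exact sampling comes only from rounding masses into the group generated
    by the source.  A nonlattice source needs no such rounding, and it meets
    Shannon's bound up to a total that tends to zero.  For rational sources
    and targets, memory logarithmic in the batch length suffices for any
    fixed total loss.

    Several questions remain.  For uniform targets and nonlattice sources, we
    have shown that the toll stays positive but have not found its value.
    The exponent of Theorem~\ref{thm:rate} holds almost everywhere; for a
    given rational pair our exponents come from Baker's theorem and are
    likely far from sharp.  Finally, our samplers know both the source and
    the batch length, and we do not know the best toll of a single sampler
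    that must serve every length.

\begin{thebibliography}{DHS26}

\bibitem[Abr96]{Abr96}
J.~Abrahams.
Generation of discrete distributions from biased coins.
{\em IEEE Trans. Inf. Theory}, 42(5):1541--1546, 1996.

\bibitem[AW12]{AW12}
Y.~Altu\u g and A.~B. Wagner.
Source and channel simulation using arbitrary randomness.
{\em IEEE Trans. Inf. Theory}, 58(3), 2012.

\bibitem[Bak75]{Bak75}
A.~Baker.
{\em Transcendental Number Theory}.
Cambridge University Press, 1975.

\bibitem[BDS08]{BDS08}
Y.~Bugeaud, M.~Drmota, and W.~Szpankowski.
On the construction of (explicit) Khodak's code and its analysis.
{\em IEEE Trans. Inf. Theory}, 54(11), 2008.

\bibitem[Cov73]{Cov73}
T.~M. Cover.
Enumerative source encoding.
{\em IEEE Trans. Inf. Theory}, 19(1):73--77, 1973.

\bibitem[DHS26]{DHS26}
T.~L. Draper, D.~G. Harris, and F.~A. Saad.
Online random sampling with real probabilities.
arXiv:2607.13828, 2026.

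\bibitem[DS26]{DS26a}
T.~L. Draper and F.~A. Saad.
Efficient online random sampling via randomness recycling.
In {\em Proc. SODA}, pages 2473--2511, 2026.

\bibitem[Fel71]{Fel71}
W.~Feller.
{\em An Introduction to Probability Theory and Its Applications}, volume~II.
Wiley, second edition, 1971.

\bibitem[FRV10]{FRV10}
P.~Flajolet, M.~Roux, and B.~Vall\'ee.
Digital trees and memoryless sources: from arithmetics to analysis.
In {\em Proc. AofA}, 2010.

\bibitem[HH97]{HH97}
T.~S. Han and M.~Hoshi.
Interval algorithm for random number generation.
{\em IEEE Trans. Inf. Theory}, 43(2):599--611, 1997.

\bibitem[Kho72]{Kho72}
G.~L. Khodak.
Bounds of redundancy estimates for word-based encoding of sequences produced
by a Bernoulli source (in Russian).
{\em Problemy Peredachi Informatsii}, 8, 1972.

\bibitem[Koz14]{Koz14}
D.~Kozen.
Optimal coin flipping.
In {\em Horizons of the Mind}, LNCS 8464, pages 407--426. Springer, 2014.

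\bibitem[KY76]{KY76}
D.~E. Knuth and A.~C. Yao.
The complexity of nonuniform random number generation.
In {\em Algorithms and Complexity: New Directions and Recent Results}.
Academic Press, 1976.

\bibitem[PL05]{PL05}
S.~Pae and M.~C. Loui.
Optimal random number generation from a biased coin.
In {\em Proc. SODA}, pages 1079--1088, 2005.

\bibitem[Roc91]{Roc91}
J.~R. Roche.
Efficient generation of random variables from biased coins.
In {\em Proc. ISIT}, page 169, 1991.

\bibitem[Ros71]{Ros71}
H.~Rost.
The stopping distributions of a Markov process.
{\em Invent. Math.}, 14:1--16, 1971.

\bibitem[Sto65]{Sto65}
C.~Stone.
On characteristic functions and renewal theory.
{\em Trans. Amer. Math. Soc.}, 120:327--342, 1965.

\bibitem[SW25]{SW25}
J.-H. Shao and H.-P. Wang.
MichelangeRoll: Sculpting rational distributions exactly and efficiently.
arXiv preprint, July 2025.

\bibitem[Tun67]{Tun67}
B.~P. Tunstall.
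{\em Synthesis of Noiseless Compression Codes}.
PhD thesis, Georgia Institute of Technology, 1967.

\bibitem[UL03]{UL03}
T.~Uyematsu and Y.~Li.
Two algorithms for random number generation implemented by using arithmetic
of limited precision.
{\em IEICE Trans. Fundamentals}, E86-A(10), 2003.

\bibitem[vN51]{vN51}
J.~von Neumann.
Various techniques used in connection with random digits.
{\em National Bureau of Standards Applied Mathematics Series}, 12:36--38,
1951.

\end{thebibliography}

\end{document}
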